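# Runaway Quantile Crossing in Martingale Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantile martingale posterior (QMP) rests on a recursively updated quantile curve that need not be monotone, because sampling from the curve sorts it. We ask what further data do to a crossing once it has appeared, and find that they can enlarge it without bound. Outside an arbitrarily narrow band around the median level, the fitted curve then becomes a sawtooth of height of order $\log n$, whose shape does not depend on the responses. As a consequence, the smoothed QMP for linear quantile regression, which was conjectured to be consistent, is inconsistent for every data distribution satisfying mild conditions. This holds for every fixed learning rate, polynomial bandwidth sequence and Lipschitz initial curve. The failure need not be rare. In some problems it has probability one, and at small learning rates a single irrelevant covariate can move its probability from near zero to near one. Changing one argument of the copula kernel restores almost sure consistency, and leaves the algorithm unchanged when no crossing occurs.

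## 1 Introduction

Estimated quantile curves often cross. The usual remedy is to sort them, and Chernozhukov et al. (2010) show that sorting a finished estimate cannot increase its error. In a recursive method, however, the sorted estimate also determines the next update, and their guarantee says nothing about this feedback.

Such feedback is present in the *quantile martingale posterior* (QMP) of Fong and Yiu (2024). A martingale posterior (Fong et al., 2023) quantifies uncertainty by simulating future observations from a predictive rule. The QMP takes this rule to be a possibly non-monotone quantile curve, updated with the Gaussian copula kernel of Hahn et al. (2018). The update is evaluated at the sorted curve and added to the unsorted one, which makes it a martingale under simulation.

For observed data, Fong and Yiu obtain consistency for two modifications of this update. One sorts the curve after every step, which is not available in linear regression. The other is ordinary unsmoothed stochastic gradient descent. Their recommended regression algorithm uses the unmodified update, and they conjecture that it is also consistent (Section 6.3; we follow the arXiv numbering).

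Later work has concentrated on calibration. Frazier and Wang (2026) and Wang et al. (2026) study concentration and coverage when the fitted predictive has a limit. Le (2026) proves a Bernstein–von Mises theorem for a QMP started at the ordinary quantile regression estimator, which bypasses the fitting recursion.

The closest result to ours comes from online forecasting. Ding et al. (2025, Appendix C.3) show that their multi-level quantile tracker can lose calibration if isotonic projection is replaced by sorting. They construct a data sequence that drives two crossed quantiles ever further apart. The two-level form of the instability studied here is therefore theirs. Their example does not address i.i.d. data, a continuum of levels, smoothing or covariates.

### 1.1 Our contribution

We ask whether observed data repair the crossings of the QMP or enlarge them. We identify a self-sustaining state, which we call *runaway crossing*, in which the lower quantiles tend to $+\infty$ and the upper quantiles to $-\infty$. Our main result is that the fitting recursion is never consistent, under conditions that include correctly specified linear models with an intercept and centred covariates. This disproves the conjecture above. Without covariates, it shows that the martingale update of the QMP cannot also serve as a consistent fitting rule.

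We then show that the probability of failure can be arbitrarily close to zero, and can equal one. In regression it can tend to one as the learning rate tends to zero, so the instability is not merely an effect of large early steps. Finally, we give a smoothed regression recursion that is almost surely consistent.

Section 2 defines the recursion and runaway crossing. Section 3 contains the inconsistency results, Section 4 the correction and Section 5 a discussion. Complete proofs are in the Appendix.

## 2 Quantile martingale posteriors and crossing

### 2.1 The recursion

Let $(X_i,Y_i)$ be i.i.d. copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, with conditional distribution function $P^*(y\mid x)$ and quantile function $Q^*(u\mid x)$. Throughout, $\mathbb EY^2<\infty$ and $X$ has compact support $\mathcal X$. We write $B=\max_{x\in\mathcal X}|x|$ and $\mu=\mathbb EX$, and $\|\cdot\|_r$ for the $L^r((0,1))$ norm.

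A coefficient curve $\beta:(0,1)\to\mathbb R^p$ defines a predictive distribution and a sorted quantile function,
$$P_\beta(y\mid x)=\mathrm{Leb}\{u:\beta(u)^Tx\le y\},\qquad Q^\dagger_\beta(u\mid x)=\inf\{y:P_\beta(y\mid x)\ge u\}.$$
Writing $P_n=P_{\beta_n}$, Algorithm 6 of Fong and Yiu (2024) is
$$V_n=P_{n-1}(Y_n\mid X_n),\qquad \beta_n(u)=\beta_{n-1}(u)+\alpha_n\left[u-H_{\rho_n}(u,V_n)\right]X_n,\tag{1}$$
where
$$H_\rho(u,v)=\Phi\left\{\frac{\Phi^{-1}(u)-\rho\,\Phi^{-1}(v)}{\sqrt{1-\rho^2}}\right\}.$$
We set $H_\rho(u,v)=\mathbb 1(v\le u)$ if $\rho=1$ or $v\in\{0,1\}$. The case $X\equiv1$ is their unconditional martingale update, applied to observed data.

The QMP $\Pi_n$ is the conditional law, given the first $n$ observations, of
$$\beta_{n\infty}(u)=\beta_n(u)+\sum_{i>n}\alpha_i\left[u-H_{\rho_i}(u,U_i)\right]\widetilde X_i.\tag{2}$$
Here the $U_i$ are independent uniform variables, and the $\widetilde X_i$ come from an independent Bayesian bootstrap of $X_{1:n}$.

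We measure error by
$$d(\beta)^2=\int\|Q_\beta^\dagger(\cdot\mid x)-Q^*(\cdot\mid x)\|_2^2\,dP^*(x),\qquad d_n=d(\beta_n).$$
The terms of (2) are orthogonal, and sorting is a contraction, so $|d(\beta)-d(\beta')|\le B\|\beta-\beta'\|_2$. Hence
$$\Pi_n\left(|d(\beta_{n\infty})-d_n|>\epsilon\right)\le B^4\epsilon^{-2}\sum_{i>n}\alpha_i^2.\tag{3}$$
Posterior consistency is thus equivalent to $d_n\to0$.

### 2.2 Runaway crossing

An observation near the predictive median suggests that the predictive is too wide. The update (1) responds by adding approximately a multiple of the sawtooth
$$S(u)=u-\mathbb 1(u\ge1/2),$$
which raises the lower half of the curve and lowers the upper half. For an increasing curve this narrows the predictive. If the two halves have crossed, the same update widens it, and the next observation is then more likely to have a central rank.

Let $t_n=\sum_{i\le n}\alpha_i$. For $0<\varepsilon\le1/4$, define the *runaway event*
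$$R_\varepsilon=\left\{\sup_n\int_{|u-1/2|>\varepsilon}\left|\beta_n(u)-t_nS(u)\mu\right|du<\infty\right\}.\tag{4}$$
The profile $t_nS\mu$ involves neither the responses nor the initial curve.

## 3 Theory

We use the following conditions.

**Assumption 1 (Tuning).** $\alpha_i=a/(i+1)$ and $\rho_i^2=1-ci^{-k}$, with $a>0$, $0\le c<1$ and $k>0$. The curve $\beta_0$ is Lipschitz. None of these depends on the data.

**Assumption 2 (Covariates).** $\mathbb E[XX^T]$ is positive definite, and $\kappa=\min_{x\in\mathcal X}\mu^Tx>0$.

**Assumption 3 (Responses).** For each $x\in\mathcal X$, $P^*(\cdot\mid x)$ is continuous and its support $J_x$ is an interval.

**Assumption 4 (Linear quantiles).** $Q^*(u\mid x)=\beta^*(u)^Tx$ for all $u\in(0,1)$ and $x\in\mathcal X$.

The condition $\kappa>0$ holds whenever the model has an intercept and the other covariates are centred, since then $\mu^Tx=1$. It also holds with an intercept and non-negative covariates.

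Under Assumptions 1 and 2 we have $t_n=a\log n+O(1)$, and two consequences follow on $R_\varepsilon$. First, $\|\beta_n^Tx\|_1\ge\kappa t_n/16-O(1)$, while always $|\beta_n|\le|\beta_0|+Bt_n$. Thus $d_n$ is of exact order $\log n$, and by (3) the posterior mass of every bounded neighbourhood of the truth tends to zero.

Second, $S$ maps Lebesgue measure to $\mathcal U(-1/2,1/2)$. The Kolmogorov distance between $P_n(\cdot\mid x)$ and the uniform law on $[-t_n\mu^Tx/2,\ t_n\mu^Tx/2]$ therefore has limit superior at most $2\varepsilon$. In particular, weak consistency fails too.

### 3.1 Inconsistency

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(i) If $J_x=\mathbb R$ for all $x\in\mathcal X$, then $\mathbb P(R_\varepsilon)>0$ for every $\varepsilon\in(0,1/4]$.*

*(ii) If Assumption 4 holds, then either $\mathbb P(R_\varepsilon)>0$ for every $\varepsilon\in(0,1/4]$, or $\liminf_nd_n>0$ a.s.*

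*In both cases $\mathbb P(\liminf_nd_n>0)>0$. The QMP is therefore not consistent, either almost surely or in probability.*

*Proof outline.* As is usual in stochastic approximation (Benaïm, 1999), we find a trap and show that it can be reached. If past ranks $V_i$ lie in a band around $1/2$, the curve is close to a sawtooth outside that band. This confines the next rank to a slightly wider band. Levels newly absorbed into the band keep their sign until the height of the sawtooth has grown by a fixed factor, so the total widening is summable (Lemma A3).

To reach the trap, we show that finitely many central ranks occur with positive probability. With restricted support this is still possible whenever the current estimate is close to the truth. ∎

Part (i) covers Gaussian errors with any regression function. Part (ii) says that a recursion which is able to approach the truth is also able to run away from it.

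### 3.2 The probability of runaway

Theorem 1 does not say how likely the failure is. For the remaining results we start from a uniform predictive,
$$\beta_0(u)=(u-1/2)\,b,\qquad b^Tx>0\ \text{ for all }x\in\mathcal X,\tag{5}$$
and fix $\varepsilon\in(0,1/4]$. For any given tuning, runaway is likely when the responses are sufficiently concentrated.

**Theorem 2.** *Suppose Assumptions 1, 2 and (5) hold. For each $p_0<1$ there is $\sigma>0$ such that $|Y|\le\sigma$ a.s. implies $\mathbb P(R_\varepsilon)\ge p_0$. If $X\equiv1$, then $\sigma$ can be chosen so that $R_\varepsilon$ occurs for every data sequence in $[-\sigma,\sigma]$.*

*Proof outline.* If all responses are zero, then all ranks equal $1/2$ and the trap is reached in finite time. This persists under small perturbations. ∎

Here $\sigma$ depends on $a$, so one might hope to avoid the problem with a small learning rate. In regression this can fail.

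**Theorem 3.** *Suppose Assumptions 1, 2 and (5) hold, that $x^Tx'>0$ for all $x,x'\in\mathcal X$, and that $b$ is not a multiple of $\mu$. There is $\sigma>0$, depending only on $\varepsilon$, $b$ and the law of $X$, with the following property. If the laws $P^*(\cdot\mid x)$ are symmetric about zero, are supported in $[-\sigma,\sigma]$ and have uniformly bounded densities, then*
$$\mathbb P(R_\varepsilon)=1-O(a)\qquad\text{as }a\to0.$$

*Proof outline.* For small $a$ the recursion follows its mean. Predictives at different covariate values contract at different speeds, but they share coefficients. The slow ones keep pushing after the fast ones have reached the scale of the data, and force the fast ones to cross. Those then produce central ranks persistently, which makes all the others cross. ∎

Without covariates a small learning rate does help. Positive probability in Theorem 1 therefore cannot in general be improved to probability one.

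**Theorem 4.** *Let $X\equiv1$ and $\beta_0(u)=u-1/2$, and suppose Assumption 1 holds with $c,k\in(0,1)$. Let $Y$ have a density that is Lipschitz on $\mathbb R$ and whose support is a compact interval in $(-1/2,1/2)$. Then, with probability $1-O(a)$ as $a\to0$, every $\beta_n$ is strictly increasing and $d_n\to0$.*

*Proof outline.* The ranks stay at distance of order at least $1/\log n$ from $0$ and $1$. This controls both the noise and the smoothing error in $\beta_n'$, whose drift is positive near zero. Consistency then follows from Theorem 5 below. ∎

**Example.** Let $Y$ have the symmetric triangular density on $[-\sigma,\sigma]$ for a small fixed $\sigma$. Take $c,k\in(0,1)$ and the initial predictive $\mathcal U(-1/2,1/2)$. As $a\to0$, the intercept-only fit converges to the truth with probability tending to one. Now add a covariate $Z\sim\mathcal U(0,1)$ independent of $Y$, so that $X=(1,Z)$ and $b=(1,0)$. The model remains correct and the initial predictive is unchanged, but the fit diverges with probability tending to one.

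## 4 A rank-corrected recursion

The kernel in (1) compares the rank $V_n$ of the observation with the label $u$. Once the curve has crossed, $u$ is no longer the rank of $\beta_{n-1}(u)^TX_n$. We therefore give the kernel the actual rank. With $f_n(u)=\beta_{n-1}(u)^TX_n$, put
$$\pi_n(u)=\mathrm{Leb}\{w:f_n(w)<f_n(u)\}+\mathrm{Leb}\{w\le u:f_n(w)=f_n(u)\},$$
keep $V_n=P_{n-1}(Y_n\mid X_n)$, and update by
$$\beta_n(u)=\beta_{n-1}(u)+\alpha_n\left[u-H_{\rho_n}\left(\pi_n(u),V_n\right)\right]X_n.\tag{6}$$
On a grid this costs one sort per observation. If $f_n$ is non-decreasing, then $\pi_n(u)=u$ and (6) coincides with (1). Posterior sampling still uses (2).

**Theorem 5.** *Under Assumptions 1–4, the recursion (6) satisfies $\|\beta_n-\beta^*\|_2\to0$ a.s. The resulting QMP is almost surely consistent.*

*Proof outline.* The map $\pi_n$ preserves Lebesgue measure. As a result, (6) differs from stochastic gradient descent on the check loss by summable errors, however badly the curve crosses. ∎

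This also shows that crossing is the only cause of the failure of (1).

**Corollary 1.** *Under Assumptions 1–4, the original recursion (1) satisfies $d_n\to0$ almost surely on the event that $f_n$ is non-decreasing for all large $n$.*

## 5 Discussion and extensions

Sorting makes a non-monotone curve a valid sampler, but it does not make the update of that curve stable. We suggest fitting with (6), which agrees with (1) until a crossing appears at an observed covariate.

Averaging over a fixed number $L$ of independent random orderings of the data does not remove the problem. Suppose $\mathbb P(R_\varepsilon)=p_0>0$, and approximate $R_\varepsilon$ within probability $\epsilon$ by an event determined by the first $N$ observations. The first $N$ positions of the orderings are disjoint with probability tending to one, and they then hold independent data. With limiting probability at least $(p_0-\epsilon)^L-L\epsilon$, the integral in (4) is therefore at most $\sqrt{t_n}$ for every ordering. The same bound then holds for the averaged curve.

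Our results have several limits. The probability in Theorem 1 may be very small, so there is no conflict with the experiments of Fong and Yiu (2024). We do not treat hyperparameters selected from the data. Theorems 1 and 2 allow standardized covariates, but the positivity condition of Theorem 3 excludes, for example, an intercept with one standardized covariate. We also leave open the behaviour inside the central band, and whether runaway always has positive probability in Theorem 1(ii).

## References

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1–68.

Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2010). Quantile and probability curves without crossing. *Econometrica* 78, 1093–1125.

Ding, T., Gibbs, I. and Tibshirani, R. J. (2025). Calibrated multi-level quantile forecasting. arXiv:2512.23671.

Fong, E., Holmes, C. and Walker, S. G. (2023). Martingale posterior distributions. *J. R. Stat. Soc. B* 85, 1357–1391.

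Fong, E. and Yiu, A. (2024). Bayesian quantile estimation and regression with martingale posteriors. arXiv:2406.03358.

Frazier, D. T. and Wang, H. (2026). Concentration and calibration in predictive Bayesian inference. arXiv:2605.00455.

Hahn, P. R., Martin, R. and Walker, S. G. (2018). On recursive Bayesian predictive distributions. *J. Amer. Statist. Assoc.* 113, 1085–1093.

Le, N. A. (2026). Finite-horizon quantile martingale posteriors: raw-urn laws and matrix-gain regression. arXiv:2607.19839.

Lorentz, G. G. (1953). An inequality for rearrangements. *Amer. Math. Monthly* 60, 176–179.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257.

Ryff, J. V. (1970). Measure preserving transformations and rearrangements. *J. Math. Anal. Appl.* 31, 449–458.

Wang, H., Fong, E. and Frazier, D. T. (2026). Bagged martingale posteriors: calibrated uncertainty quantification for predictive resampling. arXiv:2609.30622.

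## Appendix A Prerequisite theory

Assumptions 1 and 2 are in force. Write $s_i=\sqrt{1-\rho_i^2}$, and let $\mathcal F_n$ be generated by the first $n$ observations. We use that increasing rearrangement is a contraction in $L^r$ for $1\le r\le\infty$ (Lorentz, 1953; Chernozhukov et al., 2010).

### A.1 The copula kernel

**Lemma A1.** *For $v\in[0,1]$, $\rho\in(0,1]$ and $s=\sqrt{1-\rho^2}$,*
$$\int_0^1|H_\rho(u,v)-\mathbb 1(v\le u)|\,du\le2s.$$

*Proof.* We may assume $0<v<1$ and $0<s<1/2$. Put $z=\Phi^{-1}(v)$ and let $Z$ be standard normal. Then $H_\rho(\cdot,v)$ is the distribution function of $U=\Phi(\rho z+sZ)$, so the integral equals $\mathbb E|U-v|$. Now $\mathbb E|U-\Phi(\rho z)|\le s$, and
$$|\Phi(\rho z)-\Phi(z)|\le(1-\rho)|z|\phi(\rho z)\le(1-\rho)\phi(1)/\rho\le s.\qquad∎$$

For $l\ge m$, the recursion (1) gives
$$\beta_l-\beta_m-(t_l-t_m)S\mu=S\sum_{i=m+1}^l\alpha_i(X_i-\mu)+\sum_{i=m+1}^l\alpha_iX_i\left[\mathbb 1(u\ge\tfrac12)-H_{\rho_i}(u,V_i)\right].\tag{A1}$$
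Define
$$N_m=\sup_{l\ge m}\Big|\sum_{i=m+1}^l\alpha_i(X_i-\mu)\Big|+2B\sum_{i>m}\alpha_is_i.$$
Then $N_m\le2N_j$ for $j\le m$. Martingale convergence gives $N_m\to0$ a.s., and Doob's inequality gives $\mathbb EN_0=O(a)$. By (A1) and Lemma A1,
$$\|\beta_l-\beta_m-(t_l-t_m)S\mu\|_1\le N_m+B\sum_{i=m+1}^l\alpha_i|V_i-\tfrac12|.\tag{A2}$$

### A.2 Continuity of the predictive

**Lemma A2.** *Let $L_0$ be the Lipschitz constant of $\beta_0$, and suppose Assumption 3 holds. Almost surely on the event $X_{n+1}^T\sum_{i\le n}\alpha_iX_i>BL_0$, the function $P_n(\cdot\mid X_{n+1})$ is continuous.*

*Proof.* Condition on covariates in this event, and put $x=X_{n+1}$ and $f=\beta_n^Tx$. The derivative $f'$ exists a.e. and vanishes a.e. on each level set of $f$. It thus suffices to show that $f'\ne0$ a.e.

Fix $u$ at which $\beta_0$ is differentiable, and let
$$A=\beta_0'(u)^Tx+x^T\sum_{i\le n}\alpha_iX_i>0.$$
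If $c=0$, then $f'(u)=A$ away from finitely many points. If $c>0$, then
$$f'(u)=A-\sum_{i\in I}\alpha_i\,x^TX_i\,c_{\rho_i}(u,V_i),\qquad I=\{i\le n:0<V_i<1,\ x^TX_i\ne0\},$$
where $c_\rho=\partial_uH_\rho$ is the Gaussian copula density.

Suppose $f'(u)=0$. Then $I$ is non-empty; say $\max I=j$. The function $\log c_\rho(u,v)$ is a strictly concave quadratic in $\Phi^{-1}(v)$. Hence $V_j$ equals one of at most two values in $(0,1)$ determined by $Y_{1:j-1}$.

Since $\beta_{j-1}$ is continuous, $P_{j-1}(\cdot\mid X_j)$ takes each value in $(0,1)$ at most once. Since $Y_j$ has a continuous conditional law, the event has probability zero. Summing over $j$ and applying Fubini's theorem completes the proof. ∎

### A.3 The trap

Fix $\varepsilon\in(0,1/4]$ and set
$$\delta=\frac{\kappa}{16B^2}\le\frac1{16},\qquad\lambda=\frac{\varepsilon\delta}{18},\qquad\theta=\frac{\kappa\lambda^2}{4B}.$$
Take an index $m$, a height $\tau>0$, and a bounded curve $\gamma$ with $|\gamma(u)^Tx|\le G$ for all $u$ and $x\in\mathcal X$. Put $D_n=\beta_n-\gamma$ and $\tau_n=\tau+t_n-t_m$, and define
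$$\omega(t)=(\tau/t)^{1/3},\qquad\eta(t)=\varepsilon\left(1-\tfrac12\omega(t)\right),\qquad r(t)=\tfrac12\kappa\lambda\,t\,\omega(t).$$
Both $\eta$ and $r$ are increasing. Call step $i>m$ *central* if $|V_i-1/2|\le\eta(\tau_{i-1})$. For $n\ge m$ let
$$e_n=\|D_m-\tau S\mu\|_1+N_m+B\sum_{i=m+1}^n\alpha_i\mathbb 1(i\text{ is not central}),$$
$$W_n=\sum_{i>n}\alpha_i\,\mathbb 1\left(|Y_i|+G>r(\tau_{i-1})\right).$$
The next lemma holds for every data sequence with covariates in $\mathcal X$.

**Lemma A3.**

*(a) If $m\le l\le n$ and $\zeta\ge\eta(\tau_{i-1})$ for all $m<i\le l$, then*
$$\int_{|u-1/2|>\zeta}|D_l-\tau_lS\mu|\,du\le e_n.$$

*(b) If $e_n\le\theta\tau$ and $x\in\mathcal X$, then each of the sets $\{u:D_n(u)^Tx>r(\tau_n)\}$ and $\{u:D_n(u)^Tx<-r(\tau_n)\}$ has measure at least $\frac12-\eta(\tau_n)+\lambda\omega(\tau_n)$.*

*(c) If $e_M+BW_M\le\theta\tau$ for some $M\ge m$, then $R_\varepsilon$ occurs.*

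*Proof.* (a) For a central step $i\le l$ and $|u-1/2|>\zeta$, we have $\mathbb 1(u\ge1/2)=\mathbb 1(V_i\le u)$. In (A1), apply Lemma A1 to these steps and bound the bracket by one for the others.

(b) Put $t=\tau_n$, and abbreviate $\omega(t),\eta(t),r(t)$ to $\omega,\eta,r$. Let $\zeta=\eta((1-\delta)t)>0$, and let $l\ge m$ be the least index with $\tau_l\ge(1-\delta)t$. Since $(1-\delta)^{-1/3}\ge1+\delta/3$,
$$\eta-\zeta\ge\varepsilon\delta\omega/6=3\lambda\omega.\tag{A3}$$
Define $g=|D_n-tS\mu|$ on $\{|u-1/2|>\eta\}$, and $g=|D_l-\tau_lS\mu|$ on $\{\zeta<|u-1/2|\le\eta\}$. Two applications of (a) give $\int g\le2\theta\tau$. Hence
$$\mathrm{Leb}\{Bg\ge r\}\le2B\theta\tau/r=\lambda\omega^2\le\lambda\omega.$$

Take $u\in(\lambda\omega,\frac12-\zeta)$ with $Bg(u)<r$. If $u<\frac12-\eta$, then
$$D_n(u)^Tx\ge\kappa tu-Bg(u)>2r-r=r.$$
Otherwise $u\ge1/4$. Since $|D_n-D_l|\le B\delta t$ and $2r\le\kappa t/8$,
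$$D_n(u)^Tx\ge\tfrac14(1-\delta)\kappa t-B^2\delta t-Bg(u)\ge\tfrac18\kappa t-Bg(u)>r.$$
The first set therefore has measure at least $\frac12-\zeta-2\lambda\omega$, which suffices by (A3). The same argument on $(\frac12+\zeta,1-\lambda\omega)$, where $S(u)=-(1-u)$, handles the second set.

(c) If $e_n\le\theta\tau$ and $|Y_{n+1}|+G\le r(\tau_n)$, then by (b) the curve $\beta_n^TX_{n+1}$ lies strictly on each side of $Y_{n+1}$ on a set of measure at least $\frac12-\eta(\tau_n)$. Step $n+1$ is then central. By induction, every non-central step after $M$ is counted in $W_M$, and $e_n\le\theta\tau$ for all $n\ge M$.

Now apply (a) with $l=n$ and $\zeta=\varepsilon$. The functions $D_n-\tau_nS\mu$ and $\beta_n-t_nS\mu$ differ by a fixed bounded curve, so (4) follows. ∎

## Appendix B Proofs of main results

### B.1 Theorem 1

In case (ii) we may assume $\mathbb P(\liminf d_n=0)>0$. Fix $\varepsilon$. We show that $\mathbb P(R_\varepsilon)>0$ in both cases.

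**A starting state.** Call $\beta$ *$(h,\ell)$-admissible* if, for every $x\in\mathcal X$,
$$Q^\dagger_\beta(\tfrac12\mid x)+[-h,h]\subset J_x,\qquad\int_0^1\mathrm{dist}\left(\beta(u)^Tx,J_x\right)du\le\ell.$$
In case (i) every $\beta$ is admissible, and we take $h=1$.

In case (ii), $Q^*(u\mid x)$ is strictly increasing in $u$ and linear in $x$. By compactness there is $h>0$ such that, on $\mathcal X$,
$$Q^*(\tfrac78\mid x)-Q^*(\tfrac34\mid x)\ge2h,\qquad Q^*(\tfrac14\mid x)-Q^*(\tfrac18\mid x)\ge2h.$$
Let $\Delta(x)=\|Q_\beta^\dagger(\cdot\mid x)-Q^*(\cdot\mid x)\|_2$. If $\Delta(x)<h/2$, monotonicity forces
$$Q^*(\tfrac14\mid x)-h\le Q_\beta^\dagger(\tfrac12\mid x)\le Q^*(\tfrac34\mid x)+h.$$
By equimeasurability, the integral in the definition is at most $\Delta(x)$. So $\beta$ is admissible if $\sup_x\Delta(x)<\min(h/2,\ell)$.

This last condition holds whenever $d(\beta)$ is small enough. Indeed,
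$$\lambda_{\min}(\mathbb EXX^T)\,\|\beta\|_2^2\le\left(d(\beta)+\sqrt{\mathbb EY^2}\right)^2,$$
and the same applies to $\beta^*$. The functions $\Delta$ with $d(\beta)\le1$ therefore have a common Lipschitz constant. Balls of any fixed radius centred in $\mathcal X$ have probability bounded below, so $\sup_x\Delta(x)\to0$ as $d(\beta)\to0$.

Set $T=h/(4B^2)$ and $\ell=\kappa\lambda^2T/4$. In both cases we have events $E_j\in\mathcal F_j$, on which $\beta_j$ is $(h,\ell)$-admissible, such that $\mathbb P(E_j\text{ infinitely often})>0$.

**The event to condition on.** Let $C_j$ be the event that $N_j\le\theta T/8$ and that the inequality in Lemma A2 holds for all $n\ge j$. It depends only on the covariates, and a.s. it holds for all large $j$. Fix $j$ with $\alpha_j\le T$ and $\mathbb P(E_j\cap C_j)>0$.

Let $m$ be the first index with $\tau:=t_m-t_j\ge T$, so that $\tau\le2T$. We use Section A.3 with $\gamma=\beta_j$ and the non-random bound $G=B(\|\beta_0\|_\infty+Bt_j)$.

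As $r(t)$ is proportional to $t^{2/3}$, there is $C<\infty$ with
$$\sum_{i>m}\alpha_i\mathbb 1(r(\tau_{i-1})<y)\le a+Cy^{3/2}\qquad(y\ge0).$$
Hence $\mathbb EW_m<\infty$, and $W_M\to0$ a.s. Fix $M\ge m$ such that
$$F=E_j\cap C_j\cap\{BW_M\le\theta\tau/4\}$$
has positive probability. This event does not involve $Y_{j+1},\dots,Y_M$.

**Steering.** Call step $i$ *successful* if either $j<i\le m$ and $|V_i-1/2|\le\theta/(4B)$, or $m<i\le M$ and the step is central. Let $A_n$ be the event that steps $j+1,\dots,n$ are all successful. By (A2), on $F\cap A_n$ with $n\ge m$,
$$e_n\le N_j+\theta\tau/4+N_m\le5\theta\tau/8.\tag{A4}$$

We show that $\mathbb P(F\cap A_n)>0$ implies $\mathbb P(F\cap A_{n+1})>0$ for $j\le n<M$. Condition on all variables other than $Y_{n+1}$, work on $F\cap A_n$, and put $x=X_{n+1}$. By Lemma A2, $P_n(\cdot\mid x)$ is continuous. Every neighbourhood of a point of $J_x$ has positive conditional probability. It therefore suffices to find $y\in J_x$ for which $P_n(y\mid x)$ lies strictly inside the required band.

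If $n<m$, then $\|(\beta_n-\beta_j)^Tx\|_\infty\le B^2\tau\le h/2$. So $y=Q^\dagger_{\beta_n}(\frac12\mid x)$ lies in $J_x$, and $P_n(y\mid x)=1/2$.

If $n\ge m$, Markov's inequality gives
$$\mathrm{Leb}\left\{u:\mathrm{dist}(\beta_j(u)^Tx,J_x)\ge r(\tau_n)\right\}\le\ell/r(\tau_n)<\lambda\omega(\tau_n).$$
By (A4) and Lemma A3(b), each of the inequalities $\beta_n^Tx<\sup J_x$ and $\beta_n^Tx>\inf J_x$ then holds on a set of measure greater than $\frac12-\eta(\tau_n)$. On the interval $J_x$, the function $P_n(\cdot\mid x)$ thus takes a value above $\frac12-\eta(\tau_n)$ and a value below $\frac12+\eta(\tau_n)$. By continuity it takes a value strictly between these bounds.

It follows that $\mathbb P(F\cap A_M)>0$. On this event $e_M+BW_M\le7\theta\tau/8$, and Lemma A3(c) gives $R_\varepsilon$.

Finally, $d_n\to\infty$ on $R_\varepsilon$, so $\mathbb P(\liminf d_n>0)>0$ in every case. This excludes $d_n\to0$ in probability, and (3) transfers the conclusion to the posterior. ∎

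### B.2 Theorem 2

Define
$$\beta^0_n(u)=\beta_0(u)+\sum_{i\le n}\alpha_i[u-H_{\rho_i}(u,\tfrac12)]X_i.$$
For $x\in\mathcal X$, the function $\beta_n^0(u)^Tx$ is odd about $1/2$, except possibly at that point. It is analytic on $(0,1/2)$, with limit $-b^Tx/2\ne0$ at zero. So it vanishes only on a null set, and it is negative on a set of measure $1/2$.

Choose $m$ so large that, with $\tau=t_m$, the event $\{|b|/4+3N_0\le\theta\tau/2\}$ has probability at least $p_0$. If $X\equiv1$, then $N_0$ is non-random and the event can be made certain. The calculation in (A2) shows that on this event
$$\|\beta_m^0-\tau S\mu\|_1+N_m\le\theta\tau/2.$$

Consider a sequence of data sets of size $m$ whose covariates converge and whose responses tend to zero. By induction on $n\le m$, using the null-set property above, $V_n\to1/2$ and $\|\beta_n-\beta_n^0\|_1\to0$. Since $\mathcal X^m$ is compact, there is $\sigma\in(0,r(\tau)]$ such that $\|\beta_m-\beta_m^0\|_1\le\theta\tau/2$ whenever $\max_{i\le m}|Y_i|\le\sigma$.

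Now apply Lemma A3(c) with $\gamma=0$, $G=0$ and $M=m$, noting that $W_m=0$. ∎

### B.3 Theorem 3

After rescaling $\sigma$, we may assume $|Y|\le\sigma\,b^TX$. Take $a\le1$, and fix $T\ge1$ with $|b|\le\theta T$. Constants $C_1,C_2,\dots$ depend only on $\varepsilon$, $b$ and the law of $X$.

**The mean recursion.** Define $\bar\beta_0=\beta_0$ and $\bar\beta_n=\bar\beta_{n-1}+\alpha_n\Psi(\bar\beta_{n-1})$, where
$$\Psi(\beta)(u)=\mathbb E\left[X\left\{u-P^*\big(Q_\beta^\dagger(u\mid X)\mid X\big)\right\}\right].$$
By symmetry and induction, $\bar\beta_n$ is continuous and odd about $1/2$. For $0<\xi<1/2$ put
$$f_n(\xi,x)=\frac{\bar\beta_n(\frac12+\xi)^Tx}{b^Tx},\qquad G_n(\xi,x)=2P^*\big(Q^\dagger_{\bar\beta_n}(\tfrac12+\xi\mid x)\mid x\big)-1\in[0,1].$$
Let $K(x,x')=x^Tx'/(2b^Tx)$, which is bounded below by some $K_0>0$. Let $w(x)=\mathbb EK(x,X)$ and $\bar w=\max_{\mathcal X}w$. With $[t]=\max\{i:t_i\le t\}$,
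$$f_n(\xi,x)=(1+2w(x)t_n)\,\xi-\int_0^{t_n}\mathbb E\left[K(x,X)\,G_{[t]}(\xi,X)\right]dt.\tag{A5}$$

Set $z_n(x)=\mathrm{Leb}\{\xi:|f_n(\xi,x)|\le\sigma\}$ and $Z_n=\max_{i<n}\sup_xz_i(x)$, with $Z_0=0$. By oddness, $P_{\bar\beta_n}(\sigma b^Tx\mid x)=\frac12+z_n(x)$. Therefore
$$G_n(\xi,x)=1\quad\text{for }\xi>z_n(x).\tag{A6}$$
From (A5) we have $f_n\ge\xi-w(x)t_n$, so
$$z_n(x)\le w(x)t_n+\sigma.\tag{A7}$$
For $\xi>Z_n$, (A5) and (A6) show that $f_n(\cdot,x)$ is affine with slope at least one. This range contributes at most $2\sigma$ to $z_n(x)$. Splitting at $\max(Z_n,\zeta+2\sigma)$ gives, for any interval $[\zeta,\zeta+2\sigma]\subset(0,1/2)$,
$$f_n(\cdot,x)<-\sigma\text{ on }[\zeta,\zeta+2\sigma]\quad\Longrightarrow\quad z_n(x)\le\max(Z_n,\zeta+2\sigma).\tag{A8}$$

We claim that, for small enough $\sigma$,
$$\sup_xz_n(x)\le C_4\sigma\qquad\text{whenever }t_n\le T+1.\tag{A9}$$

*Step 1: the fast covariate values cross.* The continuous function $w$ is not constant on $\mathcal X$, because $b$ is not a multiple of $\mu$ and $\mathbb EXX^T$ is positive definite. Choose $0<w_-<\bar w$ with $p_-=\mathbb P(w(X)\le w_-)>0$, and put
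$$g=\tfrac14\min\{1,\ K_0p_-(1/w_--1/\bar w)\},\qquad t^*=g/(2\bar w).$$
By (A6) and (A7), $G_{[t]}(\xi,x')=1$ for all $x'$ when $t<(\xi-\sigma)/\bar w$. For $x'$ with $w(x')\le w_-$, the same holds when $t<(\xi-\sigma)/w_-$. So if $\xi>\sigma$ and $t_n\ge\xi/w_-$, the integral in (A5) is at least $(\xi-\sigma)(w(x)/\bar w+4g)$.

If also $w(x)\ge(1-2g)\bar w$ and $t_n\le t^*$, then
$$f_n(\xi,x)\le(1+g)\xi-(1+2g)(\xi-\sigma),$$
which is below $-\sigma$ for $\xi\ge\zeta_1:=3\sigma/g$.

For these $x$, use (A8) with $\zeta=\zeta_1$ once $t_n\ge(\zeta_1+2\sigma)/w_-$, and use (A7) before that time. For all other $x$ use (A7). Induction on $n$ gives
$$\sup_xz_n(x)\le C_1\sigma+(1-2g)\bar w\,t_n\qquad(t_n\le t^*).\tag{A10}$$

*Step 2: the fastest values keep central ranks.* Let $w(x)\ge(1-g)\bar w$, $t_n\le t^*$ and $\xi>C_1\sigma$. Put $t(\xi)=(\xi-C_1\sigma)/((1-2g)\bar w)$. By (A10), $G_{[t]}(\xi,\cdot)\equiv1$ for $t<\min(t(\xi),t_n)$.

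On $\{\xi:t(\xi)\ge t_n\}$, the function $f_n(\cdot,x)$ is therefore affine with slope at least one. For the remaining $\xi$,
$$f_n(\xi,x)\le(1+g)\xi-\frac{1-g}{1-2g}(\xi-C_1\sigma).$$
Since $(1-g)/(1-2g)>1+g$, this is below $-\sigma$ for $\xi\ge C_2\sigma$, with a suitable $C_2>C_1$. Hence $z_n(x)\le(C_2+2)\sigma$. These values of $x$ have probability $p_+>0$.

*Step 3: all values cross.* Put $\zeta_2=(C_2+3)\sigma$. By Step 2, for every $x$ and $\xi\ge\zeta_2$ the integral in (A5) is at least $K_0p_+\min(t_n,t^*)$. On $[\zeta_2,\zeta_2+2\sigma]$, and for $t_n\le T+1$, the first term of (A5) is at most $(1+2\bar w(T+1))(C_2+5)\sigma$.

So there is $C_3$ such that the premise of (A8) holds with $\zeta=\zeta_2$, for all $x$, whenever $C_3\sigma\le t_n\le T+1$ and $C_3\sigma\le t^*$. Using (A7) for $t_n<C_3\sigma$, induction proves (A9).

**Comparison with the random recursion.** Let $m$ be the first index with $\tau:=t_m\ge T$, so that $\tau\le T+1$. By (A6) and (A9), the curve $\bar\beta_m-\beta_0-\tau S\mu$ vanishes for $|u-1/2|>C_4\sigma$. It is bounded by $B\tau$ elsewhere. For small $\sigma$, therefore,
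$$\|\bar\beta_m-\tau S\mu\|_1\le|b|/4+2C_4\sigma B\tau\le\theta\tau/2.$$
We also require $\sigma\max_xb^Tx\le\kappa\lambda T/2$, which makes $W_m=0$ when $G=0$. This fixes $\sigma$ independently of $a$.

Since $V_i<u$ if and only if $Y_i<Q^\dagger_{\beta_{i-1}}(u\mid X_i)$, the sums
$$\mathcal M_n=\sum_{i\le n}\alpha_i\left[X_i\{u-\mathbb 1(V_i<u)\}-\Psi(\beta_{i-1})\right]$$
form an $L^2$-valued martingale. Doob's inequality gives $\mathbb E\sup_n\|\mathcal M_n\|_2=O(a)$.

If $F$ bounds the conditional densities, then $\Psi$ is Lipschitz in $L^1$ with constant $B^2F$. Lemma A1 and the discrete Gronwall inequality give
$$\|\beta_m-\bar\beta_m\|_1\le e^{B^2F(T+1)}\Big(\sup_n\|\mathcal M_n\|_2+2B\sum_i\alpha_is_i\Big).$$
By Markov's inequality, $\|\beta_m-\bar\beta_m\|_1+N_m\le\theta\tau/2$ with probability $1-O(a)$. Lemma A3(c), with $\gamma=0$ and $M=m$, completes the proof. ∎

### B.4 Theorem 4

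Let $f$ be the density, with support in $[-\sigma,\sigma]$ for some $\sigma<1/2$, and let $F=\|f\|_\infty>1$. Take $a\le1/F$, and write $\Lambda_n=1+\log(n+1)\ge1+t_n$. Constants $C$ do not depend on $a$ or $n$.

**The ranks.** Since $0\le H_\rho\le1$,
$$\tfrac12-\Lambda_n(1-u)\le\beta_n(u)\le-\tfrac12+\Lambda_nu.\tag{A11}$$
Thus $\min(V_n,1-V_n)\ge(\frac12-\sigma)/\Lambda_n$. The bound $\Phi(-|z|)\le e^{-z^2/2}$ then shows that $z_n=\Phi^{-1}(V_n)$ satisfies $e^{z_n^2/2}\le C\Lambda_n$. Also, $\beta_n$ is smooth, with limits $-1/2$ and $1/2$ at the endpoints.

Put $q_n(z)=\beta_n'(\Phi(z))$. Then $q_0=1$ and $q_n=q_{n-1}+\alpha_n(1-\psi_n)$, where
$$\psi_n(z)=c_{\rho_n}(\Phi(z),V_n)=s_n^{-1}e^{z_n^2/2}\exp\left\{-\frac{(\rho_nz-z_n)^2}{2s_n^2}\right\}.$$
In particular $q_n\le\Lambda_n$, and $\|\psi_n^{(j)}\|_{L^2(\mathbb R)}\le C\Lambda_ns_n^{-j-1/2}$ for $j=0,1,2$.

**The noise.** Let $\bar\psi_i=\mathbb E[\psi_i\mid\mathcal F_{i-1}]$ and $\mathcal M_n=\sum_{i\le n}\alpha_i(\bar\psi_i-\psi_i)$. We apply Doob's inequality in $L^2(\mathbb R)$ on dyadic blocks, together with $\|\varphi\|_\infty^2\le\|\varphi\|_{L^2}\|\varphi'\|_{L^2}$. For $j=0,1$ this gives
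$$\mathbb E\max_{2^l\le n<2^{l+1}}\big\|\mathcal M_n^{(j)}-\mathcal M^{(j)}_{2^l-1}\big\|_\infty\le Ca(l+1)\,2^{l(k(j+1)-1)/2}.$$
Since $k<1$, we can choose $\nu$ with $\max(0,k-\frac12)<\nu<k/2$. Summing over $l$ shows that $\sup_n\|\mathcal M_n\|_\infty$ and $\sup_nn^{-\nu}\|\mathcal M_n'\|_\infty$ have expectations $O(a)$. So with probability $1-O(a)$,
$$\|\mathcal M_n\|_\infty\le\frac1{5F}\quad\text{and}\quad\|\mathcal M_n'\|_\infty\le n^\nu\qquad\text{for all }n\ge1.\tag{A12}$$

**Monotonicity.** Work on (A12), and suppose that $q_0,\dots,q_{n-1}$ are positive. For $i<n$, the conditional density of $V_{i+1}$ at $\Phi(z)$ is $g_i(z)=f(\beta_i(\Phi(z)))\,q_i(z)$. Hence, with $Z$ standard normal,
$$\bar\psi_{i+1}(z)=\mathbb E_Z\,g_i(\rho_{i+1}z+s_{i+1}Z),\qquad\|\bar\psi_{i+1}'\|_\infty\le\mathrm{Lip}(g_i)\le C\Lambda_i^2+F\|q_i'\|_\infty.$$
As $q_i'=\mathcal M_i'-\sum_{l\le i}\alpha_l\bar\psi_l'$, Gronwall's inequality yields
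$$\mathrm{Lip}(g_i)\le C\Lambda_i^3(i+1)^{\nu+aF}.$$
By (A11), $g_i$ vanishes for $|z|>C\Lambda_i$. Using $1-\rho_{i+1}\le s_{i+1}$ and $\rho_{i+1}\ge\sqrt{1-c}$, we obtain
$$\|\bar\psi_{i+1}-g_i\|_\infty\le C\Lambda_is_{i+1}\mathrm{Lip}(g_i)\le C\Lambda_i^4(i+1)^{\nu+aF-k/2}.$$
When $aF\le(k/2-\nu)/2$, the sum of these errors with weights $\alpha_{i+1}$ is at most $Ca$. So for small $a$ and all $i\le n$,
$$q_i=q_{i-1}+\alpha_i(1-g_{i-1})+\Xi_i-\Xi_{i-1},\qquad\|\Xi_i\|_\infty\le\frac2{5F},\qquad g_{i-1}\le Fq_{i-1},$$
where $\Xi_i=\mathcal M_i+\sum_{l\le i}\alpha_l(g_{l-1}-\bar\psi_l)$.

Fix $z$, and let $l<n$ be the last index with $q_l(z)\ge1/F$. It exists because $q_0=1$. Since $\alpha_{l+1}F\le1$, we have $q_l+\alpha_{l+1}(1-g_l)\ge1/F$ at $z$. The later drift terms are non-negative. Therefore $q_n(z)\ge1/F-4/(5F)>0$, which completes the induction.

On (A12), every $\beta_n$ is thus strictly increasing, and (1) coincides with (6). Theorem 5, proved independently below, gives $d_n\to0$ a.s. on this event. ∎

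### B.5 Theorem 5 and Corollary 1

The map $\pi_n$ preserves Lebesgue measure (Ryff, 1970). It is the probability integral transform of $f_n$, with each atom spread uniformly over its range of ranks.

If $f_n(u)>Y_n$, then $\pi_n(u)\ge V_n$. If $f_n(u)\le Y_n$, then $\pi_n(u)\le V_n$, with equality only on a null set. Hence $\mathbb 1(V_n\le\pi_n(u))=\mathbb 1(Y_n<f_n(u))$ a.e. By Lemma A1, the recursion (6) becomes
$$\beta_n(u)=\beta_{n-1}(u)+\alpha_nX_n\left[u-\mathbb 1\big(Y_n<\beta_{n-1}(u)^TX_n\big)+\epsilon_n(u)\right],\qquad\|\epsilon_n\|_2^2\le2s_n.$$

The rest is a pointwise version of the argument of Robbins and Siegmund (1971), whose theorem Fong and Yiu (2024) use in the unsmoothed case. For $v\in\mathbb R^p$ define
$$g_u(v)=\mathbb E\left[(v-\beta^*(u))^TX\,\{P^*(v^TX\mid X)-u\}\right].$$
By Assumption 3, $P^*(y\mid x)-u$ has the same strict sign as $y-Q^*(u\mid x)$. With Assumptions 2 and 4, this shows that $g_u$ is continuous and positive except at $\beta^*(u)$.

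Put $\Delta_n=\beta_n-\beta^*$. Then $\Delta_0\in L^2$ and $|\Delta_n|\le|\Delta_0|+Bt_n$. Expanding the square,
$$|\Delta_n(u)|^2=|\Delta_0(u)|^2-2\sum_{i\le n}\alpha_i\,g_u(\beta_{i-1}(u))+\mathcal M_n(u)+\sum_{i\le n}A_i(u).\tag{A13}$$
Here $\mathcal M_n(u)$ is a martingale with increments bounded by $4B\alpha_i|\Delta_{i-1}(u)|$, and
$$|A_i|\le2B\alpha_i|\Delta_{i-1}||\epsilon_i|+B^2\alpha_i^2.$$
Both $\sum\alpha_i^2(1+t_i)^2$ and $\sum\alpha_i(1+t_i)\sqrt{s_i}$ are finite. So for a.e. $u$ the martingale $\mathcal M_n(u)$ converges a.s., and
$$\mathbb E\int_0^1\Big(\sup_n|\mathcal M_n(u)|+\sum_i|A_i(u)|\Big)du<\infty.$$

By (A13), almost surely $\sup_n|\Delta_n|^2$ is integrable. Moreover, for a.e. $u$, the sequence $|\Delta_n(u)|$ converges and $\sum\alpha_ig_u(\beta_{i-1}(u))<\infty$. A positive limit would keep $g_u(\beta_i(u))$ bounded away from zero for large $i$, contradicting $\sum\alpha_i=\infty$. Dominated convergence now gives $\|\Delta_n\|_2\to0$ a.s. Since $d_n\le B\|\Delta_n\|_2$, (3) gives posterior consistency.

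The same proof applies when (6) is started at any fixed time $m$ from the $m$th iterate of (1). On the event that $f_n$ is non-decreasing for all $n>m$, the two recursions agree from time $m$ onwards. Taking the union over $m$ proves Corollary 1. ∎
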